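# Linearly $Q^\pi$-Realizable MDPs: Minimax Optimal Regret with Online Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning when the action-value function of every policy is linear in known $d$-dimensional features. The transition kernel need not be linear, and the agent has no simulator. This model is known to be learnable with polynomially many samples, but the known bounds are far from the lower bounds. For horizon $H$ and $A$ actions, we give an algorithm whose regret over $K$ episodes is $\tilde O(\sqrt{dH^3K\min\{d,\log A\}})$, plus a term polynomial in $d$, $H$ and $\log K$. A matching lower bound holds already for linear MDPs. The two models therefore have the same minimax regret, up to logarithmic factors, once $K$ exceeds a polynomial in $d$ and $H$. The main tool is a procedure that evaluates exponentially many policies without paying for their number in the leading term. The algorithm is not computationally efficient.

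## 1 Introduction

Many reinforcement learning methods alternate between fitting the value of a policy and improving that policy. A natural condition for their success is that the action-value function $Q^\pi$ of every policy $\pi$ is linear in given features. This condition, *linear $Q^\pi$-realizability*, is weaker than the linear MDP assumption of Jin et al. (2020), because it places no direct restriction on transitions.

The price of this generality has been unclear. For linear MDPs, the minimax regret with unrestricted action sets is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou, Gu, and Szepesvári 2021; He et al. 2023; Agarwal, Jin, and Zhang 2023). Under $Q^\pi$-realizability, even polynomial learnability without a simulator was open until Weisz, György, and Szepesvári (2023) proved a sample complexity of $\tilde O(d^7H^{11}/\epsilon^2)$. Their result leaves open whether the weaker assumption changes the optimal rate.

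| | Model | Leading term |
|---|---|---|
| He et al. (2023); Agarwal, Jin, and Zhang (2023) | linear MDP | regret $\tilde O(d\sqrt{H^3K})$ |
| Zhou, Gu, and Szepesvári (2021) | linear MDP, $A=2^{\Theta(d)}$ | regret $\Omega(d\sqrt{H^3K})$ |
| Weisz, György, and Szepesvári (2023) | linear $Q^\pi$ | $\tilde O(d^7H^{11}/\epsilon^2)$ samples |
| Mhammedi (2024) | linear $Q^\pi$ | polynomial samples, oracle-efficient |
| **This work** (Theorems 1, 2) | linear $Q^\pi$ | regret $\tilde\Theta(\sqrt{dH^3K\min\{d,\log A\}})$ |
| **This work** (Corollary 1) | linear $Q^\pi$ | $\tilde O(dH^3\min\{d,\log A\}/\epsilon^2)$ episodes |

*Table 1: Guarantees with online access and rewards in $[0,1]$ per step.*

The arguments for linear MDPs do not transfer. The Bellman backup of an estimated value function need not be linear, and neither need the conditional variances that give the sharp dependence on $H$. Linearity can be restored by skipping states at which the action hardly matters, but those states are unknown. A guess may have to be revised about $dH$ times, which is unaffordable if each revision needs a full-accuracy data set.

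We make three contributions.

- We determine the minimax regret for large $K$, including its dependence on the number of actions (Theorems 1 and 2).
- We show that every revision can be made with $\mathrm{poly}(d,H)/\epsilon$ episodes, up to logarithms. The revisions end in a certificate that is valid under $Q^\pi$-realizability alone, so the data set of size $1/\epsilon^2$ is collected only once per accuracy level (Theorem 3).
- We construct an experimental design that exploits the law of total variance without a model for the conditional variance (Lemma 2).

## 2 Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M=\sqrt{x^\top Mx}$. The letter $C$ denotes absolute constants. The function $\mathrm{clip}$ is the projection onto $[0,1]$, and $\mathrm{sign}(0)=0$.

### 2.2 Linearly $Q^\pi$-Realizable MDPs

The state space is countable and is split into layers $\mathcal S_1,\dots,\mathcal S_H$, with $\mathcal S_1=\{s_1\}$. There are $A\ge2$ actions. Action $a_h$ in state $s_h$ produces a reward $r_h\in[0,1]$ and a state in the next layer, drawn from an unknown law. An unknown initial distribution can be accommodated by adding one layer.

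Policies are Markov and may be randomized. We use the usual notation $V^\pi,Q^\pi,V^*,Q^*$, with all values equal to zero after layer $H$. With $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge 0$,
$$\mathrm{gap}(\pi):=V^*(s_1)-V^\pi(s_1)=\mathbb E^\pi\sum_h\Delta(s_h,a_h).$$
The regret $\mathcal R_K$ is the sum of the gaps of the policies played in $K$ episodes.

**Assumption 1.** The agent knows a bounded feature map $\phi(s,a)\in\mathbb R^d$. For every policy $\pi$ and layer $h$, there is $\theta_h^\pi$ with $Q^\pi(s,a)=\phi(s,a)^\top\theta_h^\pi$ for all $s\in\mathcal S_h$ and all $a$.

For deterministic $\pi$, we abbreviate $\phi(s,\pi(s))$ by $\phi(s,\pi)$. Let $\Theta_h$ be the set of all $\theta_h^\pi$.

### 2.3 Normalization

The algorithms and their analysis, including Theorem 3, use rewards divided by $H$, so that all returns lie in $[0,1]$. Theorems 1 and 2 and Corollary 1 are stated in the original units.

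We work in the span of the features of each layer. To simplify notation we take it to be $\mathbb R^d$, since a smaller dimension only helps. By John's theorem, a linear change of coordinates in each layer ensures
$$\|\phi(s,a)\|\le1,\qquad \|w\|\le\sqrt d\,\sup_{s\in\mathcal S_h,a}|\phi(s,a)^\top w|\quad\text{for all }w.$$
In particular, $\|\theta_h^\pi\|\le\sqrt d$. For a failure probability $\delta$, put
$$\iota=\log(4dHK/\delta),\qquad L=\min\{d,\log A\}+\iota,\qquad N=C_0dH\iota .$$
The absolute constant $C_0$ is large enough that each quantity of order $dH\log(NK)$ arising below is at most $N/100$.

## 3 Algorithms and Main Results

### 3.1 Algorithm: `ELIM-Q`

A *product class* is obtained by fixing a set of deterministic decision rules for each layer and taking all combinations. Let $\Pi_0$ be the product class whose rules are greedy with respect to the points of a $1/(NK)$-net of the ball of radius $\sqrt d$. Then $\log|\Pi_0|=O(dH\log(NK))$.

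`ELIM-Q` maintains a product class $\Pi$ and a price $\kappa(\pi)$ for each policy, such that $\epsilon\kappa(\pi)$ bounds the gap of $\pi$. Its subroutine `EVAL` is described in Section 3.4.

> **Algorithm 1: `ELIM-Q`**
>
> **Input:** $\epsilon_{\min}\in[1/K,1]$. Set $\Pi=\Pi_0$, $\kappa\equiv1$, $\epsilon=1$.
>
> **While** $\epsilon>\epsilon_{\min}$:
> 1. Obtain $\hat V=\texttt{EVAL}(\Pi,\kappa,\epsilon)$.
> 2. Set $\overline{\mathrm{gap}}(\pi)=\max_{\pi'\in\Pi}\{\hat V(\pi')+\epsilon\sqrt{\kappa(\pi')}\}-\hat V(\pi)+\epsilon\sqrt{\kappa(\pi)}+\epsilon$.
> 3. Simultaneously for all $h$, remove each layer-$h$ rule $\varrho$ for which some $\pi\in\Pi$ satisfies
> $$\max_{\pi'\in\Pi}\hat V(\pi_{<h},\pi'_{\ge h})-\max_{\pi'\in\Pi}\hat V(\pi_{<h},\varrho,\pi'_{>h})>3N\epsilon .$$
> 4. Halve $\epsilon$, and then set $\kappa(\pi)=\min\{N^2,\overline{\mathrm{gap}}(\pi)/\epsilon\}$.
>
> **Return** a minimizer of $\kappa$ over $\Pi$, and play it in all remaining episodes.

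### 3.2 Regret Bound for `ELIM-Q`

**Theorem 1 (Regret of `ELIM-Q`).** *Under Assumption 1, run `ELIM-Q` for $K$ episodes with $\epsilon_{\min}=\min\{1,\sqrt{dH\iota L/K}\}$. With probability at least $1-\delta$,*
$$\mathcal R_K\le C\sqrt{dH^3K\,\iota\,(\min\{d,\log A\}+\iota)}+C(dH\iota)^{C}.$$

**Corollary 1.** *Under Assumption 1, for $\epsilon\in(0,1]$, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $\tilde O\big(dH^3\min\{d,\log A\}/\epsilon^2+\mathrm{poly}(d,H)/\epsilon\big)$ episodes.*

**Theorem 2 (Lower bound).** *Let $d,H\ge3$ and $K\ge dH\min\{d,\log_2A\}$. For every algorithm there is an MDP with linear rewards and transitions, hence satisfying Assumption 1, on which*
$$\mathbb E\,\mathcal R_K=\Omega\Big(\sqrt{dH^3K\min\{d,\log A\}}\Big).$$

**Discussion of Theorem 1.** The leading term is optimal in $d$, $H$, $K$ and $A$, up to a factor $\iota$. For polynomially many actions, it scales as $\sqrt d$, and the leading term of the sample complexity falls from $d^7$ to $d$. The additive term does not depend on $A$ or on the number of states. Its degree is large, and we have not tried to reduce it. Optimality is therefore established only for $K$ above a polynomial in $d$ and $H$. The analysis assumes exact realizability.

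### 3.3 Uniform Policy Evaluation

Theorem 1 rests on the following guarantee.

**Theorem 3 (Uniform evaluation).** *Suppose Assumption 1 holds. Let $\epsilon\in[1/K,1]$, let $\Pi\subseteq\Pi_0$ be a product class whose gaps are at most $N^2\epsilon$, and let $\kappa:\Pi\to[1,N^2]$. With probability at least $1-\delta/K$, `EVAL` has the following properties.*

1. *$|\hat V(\pi)-V^\pi(s_1)|\le\epsilon\sqrt{\kappa(\pi)}$ for all $\pi\in\Pi$.*
2. *Each episode plays a modification of some $\pi\in\Pi$ whose value is within $\epsilon$ of $V^\pi(s_1)$. If that episode is charged $\kappa(\pi)$, the total charge is at most $CdH\iota L/\epsilon^2+N^{111}/\epsilon$.*

A union bound over $\Pi$ would put $\log|\Pi|$, which can be of order $dH$, in place of $L$.

### 3.4 Algorithm: `EVAL`

Fix any $\pi_0\in\Pi$ and a large constant $C_1$. Set
$$\lambda=(\epsilon N^{-27})^2,\qquad m=\lceil N^{102}/\epsilon\rceil,\qquad \gamma=2N^2\epsilon,$$
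$$v=\min\{H,2+4H^2\gamma\},\qquad n=C_1vL/\epsilon^2+N^7 .$$

**Sampling.** A *batch* consists of $m$ fresh i.i.d. episodes, unless a larger size is stated. Hats denote empirical averages. Fix at most $e^N$ bounded functions $X$ of an episode before drawing a batch. By Bernstein's inequality and the AM–GM inequality, with probability at least $1-e^{-N}$ they all satisfy
$$|\hat{\mathbb E}X-\mathbb EX|\le N^{-50}\big(\mathbb E|X|+\epsilon\|X\|_\infty\big).\tag{1}$$

We also use a regression routine $\texttt{Fit}(\mathcal P,\beta)$, where $\mathcal P$ is a list of at most $N$ policies and $\beta\le1$. For each $h$, it repeatedly follows a uniformly chosen member of $\mathcal P$ through layer $h$ and $\pi_0$ afterwards. It regresses the return from layer $h$ on $\phi(s_h,a_h)$, over the linear functions bounded by one.

With $m'$ samples, the mean squared error is at most $CN/m'$ with probability at least $1-e^{-2N}$. This is the standard bound for well-specified least squares, obtained from Bernstein's inequality on a net. Thus $N^3/\beta$ episodes give $\tilde\theta$ with
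$$\sum_{\pi\in\mathcal P}\mathbb E^\pi\Big[\big(\phi(s_h,a_h)^\top(\tilde\theta_h-\theta_h^{\pi_0})\big)^2\Big]\le\beta\quad\text{for all }h.\tag{2}$$

**Kept states.** For $h\ge2$ we maintain a matrix $\Gamma_h\succ0$, initially $dI$. Let $\mathbb B$ be the ball of radius $\epsilon^2N^{-32}$. We call $\Gamma_h$ *valid* if $\|\theta\|_{\Gamma_h^{-1}}\le1$ on $\Theta_h\cup\mathbb B$.

For $s\in\mathcal S_h$, let $x(s)$ be a difference $\phi(s,a)-\phi(s,a')$ of largest $\Gamma_h$-norm. The state is *kept* if $\|x(s)\|_{\Gamma_h}>\epsilon/N$, and $s_1$ is always kept. The *restriction* of $\pi$ follows $\pi$ at kept states and $\pi_0$ elsewhere. Within `EVAL`, members of $\Pi$ stand for their current restrictions.

A *cut* at layer $h$ is a unit vector $\ell$. It is *valid* if $|\ell^\top\Gamma_h^{-1/2}\theta|\le1/(2\sqrt d)$ on $\Theta_h\cup\mathbb B$. Applying it means
$$\Gamma_h^{-1}\leftarrow\Gamma_h^{-1/2}\big((1-1/d)I+4\ell\ell^\top\big)\Gamma_h^{-1/2}.\tag{3}$$

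Along a trajectory, let $\chi_h$ indicate that $s_h$ is kept. Let $h^+$ be the next layer with a kept state, or $H+1$ if there is none. Put
$$\phi_h=\chi_h\phi(s_h,a_h),\qquad \bar r_h=\sum_{h\le k<h^+}r_k,\qquad \eta_h^\pi=\chi_h\big(\bar r_h+V^\pi(s_{h^+})-Q^\pi(s_h,a_h)\big),$$
and $\eta_h=\eta_h^{\pi_0}$. All restrictions act alike between kept states. Hence, under any of them, $\eta_h^\pi$ has mean zero given the history up to $(s_h,a_h)$.

**The design.** A design consists of *probes* $\pi_1,\dots,\pi_T\in\Pi$ and matrices $J_h$. Each probe carries its own *instruments* $z_h=z_h(s_h,a_h)\in\mathbb R^d$. The empty design has $J_h=\lambda I$. Define
$$b(\pi)=\mathbb E^\pi\sum_h\|\phi_h\|_{J_h^{-1}} .$$

A policy $\pi$ may be added as a probe when a batch shows $\hat b(\pi)\ge3\sqrt{v\kappa(\pi)}$. To add it, put $\psi_h=J_h^{-1/2}\phi_h$ and $u_h=\psi_h/\|\psi_h\|$, with $u_h=0$ if $\psi_h=0$. From that batch compute $\hat B_h=\hat{\mathbb E}[u_h\psi_h^\top]$, which is symmetric.

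Next run `Fit` with $\beta=N^{-2}$ on $\pi$ and its $H$ switches to $\pi_0$, namely $(\pi_{<k},(\pi_0)_{\ge k})$ for $k\le H$. Let $\tilde\eta_h$ be $\eta_h$ with $\tilde\theta$ in place of $\theta^{\pi_0}$. Using a new batch from $\pi$, set
$$\hat C_h=2\hat{\mathbb E}[\tilde\eta_h^2u_hu_h^\top]+I/N,\qquad \alpha^{-1}=\sum_h\mathrm{tr}(\hat B_h\hat C_h^{-1}\hat B_h),$$
$$z_h=\alpha J_h^{1/2}\hat B_h\hat C_h^{-1}u_h,\qquad J_h\leftarrow J_h+\alpha J_h^{1/2}\hat B_h\hat C_h^{-1}\hat B_hJ_h^{1/2}.\tag{4}$$
The instruments use $J_h$ before the update and never change afterwards.

Write $\mathbb E_{\mathcal D}=\sum_{j\le T}\mathbb E^{\pi_j}$, where each term uses that probe's instruments. Let $J=\mathrm{diag}(J_h)$ and $\bar J=J+\epsilon^2I$. Let $G(\pi)$ be the block upper triangular matrix with blocks
$$G_{hh}=\lambda I+\mathbb E_{\mathcal D}[z_h\phi_h^\top],\qquad G_{hk}(\pi)=-\mathbb E_{\mathcal D}\big[\mathbf 1\{h^+=k\}\,z_h\phi(s_k,\pi)^\top\big]\quad(h<k).$$
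Also let $c(\pi)=(\phi(s_1,\pi),0,\dots,0)$, $\rho=(\mathbb E_{\mathcal D}[z_h\bar r_h])_h$, and
$$F(\pi)=\mathbb E_{\mathcal D}\sum_h\big(\|\phi_h\|_{J_h^{-1}}+\chi_h\|\phi(s_h,\pi)\|_{J_h^{-1}}\big).$$

**Certificates.** A *pilot sample* consists of one batch from each probe. Let $\mathcal X_h$ contain $\phi(s,a)$ for every action $a$ and every layer-$h$ state $s$ in the pilot sample, always including $s_1$. Define
$$\Xi_h=\big\{\xi:\ \|\xi\|_{J_h}\le\sqrt d,\ \ |x^\top\xi|\le\|x\|_{J_h^{-1}}\ \text{for all }x\in\mathcal X_h\big\}.$$
A vector $y\in\mathbb R^{dH}$ is a *certificate* for $\pi$ if, on the pilot sample,
$$\hat F(\pi)\le N^4,\qquad \|c(\pi)-\hat G(\pi)^\top y\|_{\bar J^{-1}}\le N^{-5},\qquad \sum_h\max_{\xi\in\Xi_h}y_h^\top J_h\xi\le15\sqrt{v\kappa(\pi)}.\tag{5}$$

> **Algorithm 2: `EVAL`**
>
> Start with the empty design.
> 1. Draw a pilot sample. If every $\pi\in\Pi$ has a certificate $y(\pi)$, go to step 4.
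> 2. Choose $\pi$ without a certificate. Let $\mathcal L(\pi)$ contain the policies that follow one of $\pi,\pi_1,\dots,\pi_T$ through layer $h$, then $\pi_0$, and then $\pi$ from layer $k$ on, for $0\le h<k\le H+1$. Draw a batch from each. If some $\pi'\in\mathcal L(\pi)$ has $\hat b(\pi')\ge3\sqrt{v\kappa(\pi')}$, add one such probe and return to step 1.
> 3. Obtain a cut by the procedure of Lemma 4. Apply it, empty the design, and return to step 1.
> 4. Let $\tilde\theta=\texttt{Fit}((\pi_j)_{j\le T},\min\{1,N^5\epsilon^2\})$. Draw a *main sample* of $n_j=m+\lceil n/\kappa(\pi_j)\rceil$ episodes from each probe. From it, return
> $$\hat V(\pi)=c(\pi)^\top\tilde\theta+y(\pi)^\top\big(\hat\rho-\hat G(\pi)\tilde\theta\big).$$

### 3.5 Proof Outline of Theorem 3

In the lemmas below, the matrices $\Gamma_h$ are valid, and (1) and (2) hold wherever they are used. The first lemma controls the effect of restriction and the total variance.

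**Lemma 1.** *Restriction changes the value of a policy by at most $\epsilon/10$. For restrictions $\pi,\pi'\in\Pi$ and every $h$,*
$$\mathbb E^\pi|V^{\pi'}-V^{\pi_0}|(s_h)\le2\gamma,\qquad \mathbb E^\pi|Q^{\pi'}-Q^{\pi_0}|(s_h,a_h)\le2\gamma,\qquad \mathbb E^\pi\sum_k\eta_k^2\le v .$$

The second shows that $J_h$ acts as an information matrix.

**Lemma 2.** *A design has $T=O(dH\log(NK))$ probes. Moreover:*

*(a) $\|z_h\|_{J_h^{-1}}\le\sqrt N$ for every probe.*

*(b) $\sum_j\kappa(\pi_j)\,\mathbb E^{\pi_j}[\eta_h^2z_hz_h^\top]\preceq J_h$.*

*(c) $\|J_h^{-1/2}(G_{hh}-J_h)J_h^{-1/2}\|\le N^{-20}$.*

*(d) $\|w\|_{J_h}\le2\sqrt\lambda\|w\|+2\sqrt N\,\mathbb E_{\mathcal D}|\phi_h^\top w|$ for all $w$.*

*(e) For the pilot and main samples and all $\pi\in\Pi$, $|\hat F(\pi)-F(\pi)|\le F(\pi)/2+1$. If $F(\pi)\le N^5$, then also $\|J^{-1/2}(\hat G(\pi)-G(\pi))J^{-1/2}\|\le N^{-20}$.*

The transition to the next kept state need not be linear. The third lemma turns a failure of linearity into a cut.

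**Lemma 3.** *Fix $h<k$ and a known function $f:\mathcal S_k\to[0,1]$ that vanishes off the kept states. Episodes follow a randomly chosen member of $\Pi$ through layer $h$, and $\pi_0$ afterwards. Let $Z$ be a known function of this choice and of the history up to $(s_h,a_h)$, with $|Z|\le\chi_h$. Put $p=\epsilon N^{-8}$.*

*There is a test, using one batch, that returns a valid cut or nothing. If it returns nothing and $\mathbb Ef(s_k)\le p$, then some $w$ satisfies*
$$\|w\|\le N^4,\qquad \mathbb E|\phi_h^\top w|\le5p,\qquad \big|\mathbb E\big[Z\big(\mathbf 1\{h^+=k\}f(s_k)-\phi_h^\top w\big)\big]\big|\le\epsilon N^{-23}.$$

If transitions were linear, the mean features of a well-covered policy would give a certificate. A missing certificate therefore exposes either poor coverage or nonlinearity.

**Lemma 4.** *Whenever step 3 is reached, a valid cut can be found from at most $N^2$ batches.*

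A certificate remains sound even if the transitions are nonlinear in ways that were never detected.

**Lemma 5.** *If step 4 is reached, part 1 of Theorem 3 holds except on an event of probability $\delta/(2K)$.*

## A Related Work

Linear $Q^\pi$-realizability was studied by Du et al. (2020), with a generative model by Lattimore, Szepesvári, and Weisz (2020), and with local simulator access by Yin et al. (2022). It does not imply linear Bellman completeness (Zanette et al. 2020).

The closest work is Weisz, György, and Szepesvári (2023). We take three ideas from it: skipping states with nearly constant action values, representing functions on the other states by differences of policies, and shrinking an ellipsoid around $\Theta_h$ after a failed linearity check. The first half of the proof of Lemma 3 is a version of their argument. Its second half extends the check to transitions stopped at the next kept state, which our variance argument needs. Mhammedi (2024) gives an algorithm that is efficient given a classification oracle.

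Bounding the prediction error one direction at a time on independent samples saves a factor $\sqrt d$ in finite-armed bandits (Auer 2002; Chu et al. 2011; Li, Lu, and Zhou 2017). Oh and Iyengar (2021) obtain the independence by freezing the policy within geometrically growing episodes. Lemma 5 uses this technique, with the directions supplied by the pilot sample. Our initial state is fixed or i.i.d. Adaptively chosen contexts pose a different problem even for bandits (Jin 2026).

Other ingredients also have precedents:

- Policy elimination with online experimental design appears in Wagenmaker and Jamieson (2022). Sampling inversely to the gap goes back to Abe and Long (1999).
- The weighting in (4) is that of Hansen (1982). The normalization of $u_h$ is related to $\ell_1$ Lewis weights (Cohen and Peng 2015).
- The final estimator is doubly robust, with balancing weights of the kind studied by Uehara, Huang, and Jiang (2020).
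- Total variance and reference values are used by Azar, Osband, and Munos (2017) and Zhang, Zhou, and Ji (2020).
- Theorem 2 combines the instance of Zhou, Gu, and Szepesvári (2021) with the block construction of Chu et al. (2011).

## B Proof of Theorem 1 and Corollary 1

There are at most $K$ calls to `EVAL`, so we may assume that each call made under the hypotheses of Theorem 3 succeeds. Rounding the parameters of $Q^*$ gives $\pi^\circ\in\Pi_0$ with $\Delta(s,\pi^\circ(s))\le2/(NK)$ everywhere. Thus $\pi^\circ$ loses at most $1/(2K)\le\epsilon$ from any state.

We prove by induction that $\pi^\circ\in\Pi$, that $1\le\kappa\le N^2$, and that
$$\mathrm{gap}(\pi)\le\epsilon\kappa(\pi)\le68\epsilon+2\,\mathrm{gap}(\pi)\quad\text{for all }\pi\in\Pi.\tag{6}$$
This holds initially and implies the hypotheses of Theorem 3.

*Elimination.* Every estimate has error at most $N\epsilon$. With true values in place of $\hat V$, the difference in step 3 of Algorithm 1 is within $\epsilon$ of $\mathbb E^\pi\Delta(s_h,\varrho(s_h))$, because $\pi^\circ$ is an available continuation. Hence the rules of $\pi^\circ$ survive. Every surviving rule has $\mathbb E^\pi\Delta(s_h,\varrho(s_h))\le6N\epsilon$ for all $\pi\in\Pi$. Every surviving policy therefore has gap at most $6HN\epsilon\le N^2\epsilon/2$.

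*Prices.* Taking $\pi'=\pi^\circ$ and $\pi'=\pi$ in step 2 shows $\overline{\mathrm{gap}}(\pi)\ge\max\{\mathrm{gap}(\pi),\epsilon\}$. By (6) and $\sqrt\kappa\le\kappa/16+4$,
$$\epsilon\sqrt{\kappa(\pi)}\le8.25\,\epsilon+\mathrm{gap}(\pi)/8 .$$
Consequently,
$$\overline{\mathrm{gap}}(\pi)\le\mathrm{gap}(\pi)+2\epsilon\sqrt{\kappa(\pi)}+\max_{\pi'}\big\{2\epsilon\sqrt{\kappa(\pi')}-\mathrm{gap}(\pi')\big\}+\epsilon\le\tfrac54\mathrm{gap}(\pi)+34\epsilon .$$
Together with the preceding paragraph, this gives (6) after $\epsilon$ is halved.

*Regret.* An episode charged $\kappa(\pi)$ has regret at most $2\epsilon\kappa(\pi)$. One call therefore contributes at most $CdH\iota L/\epsilon+2N^{111}$. The returned policy has gap at most $\epsilon\kappa(\pi^\circ)\le70\epsilon_{\min}$. Summing over the geometrically decreasing accuracies, adding $70K\epsilon_{\min}$, and multiplying by $H$ proves Theorem 1.

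For Corollary 1, take $\epsilon_{\min}=\epsilon/(70H)$. Use $K=\lceil1/\epsilon_{\min}\rceil$ only to set the parameters, and run until the algorithm returns. Since $\kappa\ge1$, the number of episodes is at most the total charge. ∎

## C Proof of Theorem 3

We argue up to the first failure of (1) or (2). A valid cut preserves the validity of $\Gamma_h$, because $(1-1/d)+4/(4d)=1$. It multiplies $\det\Gamma_h^{-1}$ by $(1-1/d)^{d-1}(5-1/d)\ge4/e$. Each ellipsoid always contains $\mathbb B$, so there are $O(dH\log(NK))$ cuts in total.

By Lemmas 2 and 4, step 4 is reached after at most $N^2$ passes through step 1. Each pass uses at most $2N^3m$ episodes. There are at most $N^7$ batches and fits, so the probability of any failure is at most $N^7e^{-N}\le\delta/(2K)$. Lemma 5 now gives part 1.

Since $\Pi$ is a product class, every policy played is the restriction of a member of $\Pi$. Lemma 1 bounds the change in value. The loop is charged at most $2N^7m$, the last fit at most $N^5+\epsilon^{-2}$, and the main sample at most $T(n+N^2(m+1))$. Using $T=O(dH\iota)$ and $v\le2+8H^2N^2\epsilon$ proves part 2. ∎

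## D Proofs of Lemmas for Theorem 3

### D.1 Proof of Lemma 1

At a state that is not kept, validity gives $|Q^\pi(s,a)-Q^\pi(s,a')|\le\epsilon/N$ for all $\pi,a,a'$. By the performance difference identity, restriction changes a value by at most $H\epsilon/N\le\epsilon/10$. All restrictions therefore have gap at most $\gamma$.

Consider the nonnegative variables $V^*(s_h)-V^{\pi'}(s_h)$ and $V^*(s_h)-Q^{\pi'}(s_h,a_h)$ under $\pi$. The mean of each is a tail of the sum $\mathbb E\sum_k\Delta(s_k,a_k)$ for a policy that switches from $\pi$ to $\pi'$. That policy belongs to $\Pi$, so both means are at most $\gamma$. This gives the first two inequalities. It also gives $\mathbb E^\pi|\mathsf a_k|\le2\gamma$ for $\mathsf a_k=Q^{\pi_0}(s_k,a_k)-V^{\pi_0}(s_k)$.

Let $\mathsf m_k=r_k+V^{\pi_0}(s_{k+1})-Q^{\pi_0}(s_k,a_k)$. These are martingale differences bounded by one, and $\eta_h=\chi_h\sum_{h\le k<h^+}\mathsf m_k$. The intervals $[h,h^+)$ with $\chi_h=1$ partition the layers. By orthogonality,
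$$\mathbb E\sum_h\eta_h^2=\mathbb E\sum_k\mathsf m_k^2=\mathbb E\Big(\sum_kr_k-V^{\pi_0}(s_1)-\sum_k\mathsf a_k\Big)^2 .$$
The middle expression is at most $H$. The last is at most $2+2H\,\mathbb E\sum_k|\mathsf a_k|\le2+4H^2\gamma$. ∎

### D.2 Proof of Lemma 2

Consider the addition of a probe $\pi$. Let $J_h$ be the matrix before the update and $J_h'$ the increment in (4).

By (2), $\mathbb E(\eta_h-\tilde\eta_h)^2\le4H/N^2$. Apply (1) to the entries of $\tilde\eta_h^2u_hu_h^\top$, which are bounded by $9$. With Lemma 1, this gives
$$\mathbb E[\eta_h^2u_hu_h^\top]\preceq\hat C_h,\qquad \sum_h\mathrm{tr}\,\hat C_h\le5v .$$
Since $\hat b(\pi)=\sum_h\mathrm{tr}\,\hat B_h$, the Cauchy–Schwarz inequality yields
$$\hat b(\pi)^2\le\Big(\sum_h\mathrm{tr}\,\hat C_h\Big)\Big(\sum_h\mathr{tr}(\hat B_h\hat C_h^{-1}\hat B_h)\Big)\le5v/\alpha .$$
Hence $\alpha\le1/\kappa(\pi)\le1$. Also $\alpha\|\hat B_h\hat C_h^{-1}\|\le\sqrt{\alpha N}$, because $\hat C_h\succeq I/N$. This proves (a), as $J_h$ only grows. Part (b) follows by summing $\mathbb E[\eta_h^2z_hz_h^\top]\preceq\alpha J_h'$.

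The update multiplies $\prod_h\det J_h$ by at least $1+\sum_h\mathrm{tr}(J_h^{-1}J_h')=2$. Moreover,
$$w^\top J_h'w=\alpha\big\|\hat C_h^{-1/2}\hat{\mathbb E}[u_h\phi_h^\top w]\big\|^2\le N\|w\|^2 .$$
Thus $2^T\le(1+TN/\lambda)^{dH}$, which bounds $T$.

Let $B_h=\mathbb E[u_h\psi_h^\top]$. Since $\epsilon\|\psi_h\|\le N^{27}$ and $\hat b\ge3$, inequality (1) gives $b\le2\hat b$ and $\|B_h-\hat B_h\|\le2d\hat bN^{-23}$. Therefore
$$\big\|J_h^{-1/2}(\mathbb E[z_h\phi_h^\top]-J_h')J_h^{-1/2}\big\|=\alpha\|\hat B_h\hat C_h^{-1}(B_h-\hat B_h)\|\le2d\sqrt{5vN}\,N^{-23}\le N^{-21}.$$
This bound persists as $J_h$ grows, and summing over probes proves (c).

Part (c) implies $\|w\|_{J_h}\le2\|G_{hh}w\|_{J_h^{-1}}$. The triangle inequality and (a) then give (d).

The first claim of (e) follows directly from (1). For the second, each entry of the normalized error is a sum over probes of empirical errors. The underlying variables are bounded by $\sqrt{N/\lambda}$, and their absolute means sum to at most $\sqrt NF(\pi)$. Each entry is therefore at most $N^{-50}\sqrt N(F(\pi)+TN^{27})\le N^{-21}$ in absolute value. The matrix has dimension $dH\le N$. ∎

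### D.3 Proof of Lemma 3

Let $\omega=\epsilon N^{-30}$. Let $\mathcal W$ be an $\omega$-net inside the ball of radius $N^4$, with $\log|\mathcal W|=O(d\log(NK))$.

For $h\le j<k$, the *base weights* at layer $j$ are $\chi_j$ and the variables $\mathrm{sign}(\phi_j^\top w-\mathrm{clip}(\phi_j^\top w))$ for $w\in\mathcal W$. At layer $h$ we also include $Z$. Let $\mathcal Z_j$ contain the base weights at layer $j$ and the variables $\zeta\mathbf 1\{l^+=j\}$, where $\zeta$ is a base weight at a layer $l$ with $h\le l<j$. Each member of $\mathcal Z_j$ is determined by the history up to $(s_j,a_j)$ and is bounded in absolute value by $\chi_j$. Define the seminorm
$$\mathcal N_j(X)=\min_{w\in\mathbb R^d}\Big\{\max_{\zeta\in\mathcal Z_j}\big|\hat{\mathbb E}[\zeta(X-\phi_j^\top w)]\big|+\omega\|w\|\Big\}.$$

Let $\mathcal G_k=\{f\}$. For $h<i<k$, let $\mathcal G_i=\{\mathrm{clip}(\phi_i^\top w):w\in\mathcal W\}$. These are functions of $s_i$, because the action at layer $i$ is that of $\pi_0$. The test searches for $h\le j<i\le k$ and $g\in\mathcal G_i$ with
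$$\hat{\mathbb E}g(s_i)\le3p,\qquad \mathcal N_j(g(s_i))>N^3\omega.\tag{7}$$

**If (7) occurs, there is a valid cut.** For a kept $s\in\mathcal S_i$, define the unit vector $\nu(s)=\Gamma_i^{1/2}x(s)/\|x(s)\|_{\Gamma_i}$. Set $\nu=0$ elsewhere. Consider the seminorm on $\mathbb R^d$ given by
$$\mathsf n(t)=\max_{l\le d}\mathcal N_j\big(g\,\nu_l\,\nu^\top t\big).$$

Take $\theta=\theta_i^\pi\in\Theta_i$, $t=\Gamma_i^{-1/2}\theta$, and $g'=g\,\nu_l\,\nu^\top t$. Then $|g'|\le g$ and $g'(s)=(N/\epsilon)\,q(s)\,x(s)^\top\theta$ for some $q$ with $|q|\le1$.

Let $\pi_\pm$ follow $\pi_0$ before layer $i$ and $\pi$ after it. At layer $i$, let $\pi_\pm$ play the first of the two actions defining $x(s)$ with probability $(1\pm q(s))/2$, and the second otherwise. Then $g'=(N/\epsilon)(V^{\pi_+}-V^{\pi_-})$ on $\mathcal S_i$. By Assumption 1,
$$\mathbb E[g'(s_i)\mid s_j,a_j]=(N/\epsilon)(Q^{\pi_+}-Q^{\pi_-})(s_j,a_j)=\phi(s_j,a_j)^\top w$$
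for some $w$. This identity holds at every state-action pair of layer $j$, so $\|w\|\le\sqrt d$.

For $\zeta\in\mathcal Z_j$, the variable $\zeta(g'-\phi_j^\top w)$ has mean zero and is bounded by $2$. Its absolute mean is at most $2\mathbb Eg\le8p$. Hence (1) gives $\mathsf n(t)\le2\sqrt d\,\omega$.

We invoke (1) only for at most $d$ fixed elements of $\Theta_i$ that form a basis of its span with at least half the supremal determinant. By Cramer's rule, every element of $\Theta_i$ has coefficients in $[-2,2]$ in that basis. Thus
$$\mathsf n(\Gamma_i^{-1/2}\theta)\le4d^{3/2}\omega\quad\text{for all }\theta\in\Theta_i .$$
The same bound holds on $\mathbb B$, since $|\nu^\top\Gamma_i^{-1/2}\theta|\le2N\|\theta\|/\epsilon\le\omega$ there.

On the other hand, $g=\sum_lg\nu_l^2$. By (7), some coordinate vector satisfies $\mathsf n(e_l)>N^3\omega/d\ge8d^2\omega$. A subgradient $\ell'$ of $\mathsf n$ at $e_l$ satisfies $\|\ell'\|\ge8d^2\omega$ and $|\ell'^\top t|\le\mathsf n(t)$ for all $t$. The test returns $\ell'/\|\ell'\|$, which is a valid cut at layer $i$.

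**If (7) does not occur, $w$ exists.** Assume $\mathbb Ef\le p$, so that $\hat{\mathbb E}f\le2p$. We construct $w_j\in\mathcal W$ for $j=k-1,\dots,h$. Write
$$q_j=\mathrm{clip}(\phi_j^\top w_j),\qquad c_j=\phi_j^\top w_j-q_j,\qquad U_j=\mathbf 1\{j^+=k\}f(s_k),$$
$$Y_j=f(s_k)-\sum_{j<i<k}q_i,\qquad e_j=\phi_j^\top w_j-Y_j .$$

Suppose inductively that $\hat{\mathbb E}q_i\le3p$ for all $i>j$. Since (7) does not occur, $\mathcal N_j(Y_j)\le HN^3\omega$. Rounding a minimizer gives $w_j\in\mathcal W$ with
$$|\hat{\mathbb E}[\zeta e_j]|\le2HN^3\omega\quad\text{for all }\zeta\in\mathcal Z_j .$$

The variables $q_i$ vanish at states that are not kept. If $j^+=i<k$, then $Y_j=Y_i-q_i=c_i-e_i$ and $U_j=0$. If $j^+\ge k$, then $Y_j=U_j$. Hence
$$\phi_j^\top w_j-U_j=e_j+\sum_{j<i<k}\mathbf 1\{j^+=i\}(c_i-e_i).$$
For each base weight $\zeta$ at layer $j$, we have $\zeta\mathbf 1\{j^+=i\}\in\mathcal Z_i$. It follows that
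$$\big|\hat{\mathbb E}[\zeta(\phi_j^\top w_j-U_j)]\big|\le2H^2N^3\omega+\hat{\mathbb E}\Big[\chi_j\sum_{j<i<k}\mathbf 1\{j^+=i\}|c_i|\Big].\tag{8}$$

For $\zeta=\mathrm{sign}(c_j)$, the left side is at least $\hat{\mathbb E}|c_j|$, because $U_j\in[0,1]$. Let $S_j=\sum_{j\le i<k}\hat{\mathbb E}|c_i|$, and sum (8) over the layers from $j$ to $k-1$. Each kept state has only one immediate kept predecessor, so
$$S_j\le2H^3N^3\omega+S_{j+1}.$$
The clipping errors thus accumulate additively, and $S_j\le2H^4N^3\omega$. The right side of (8) is at most $4H^4N^3\omega\le\epsilon N^{-23}/2$.

Taking $\zeta=\chi_j$ gives $\hat{\mathbb E}q_j\le\hat{\mathbb E}f+6H^4N^3\omega\le3p$, which closes the induction. Finally take $w=w_h$ and $\zeta=Z$. We have $\hat{\mathbb E}|\phi_h^\top w|\le4p$, and (1) transfers this bound and (8) to the stated population bounds. ∎

### D.4 Proof of Lemma 4

No probe was added in step 2. By (1), every $\pi'\in\mathcal L(\pi)$ satisfies
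$$b(\pi')\le4\sqrt{v\kappa(\pi')}\le4N\sqrt H .\tag{9}$$
The list contains $\pi$, every probe, and every switch from a probe to $\pi$. Hence $F(\pi)\le4T(H+1)N\sqrt H\le N^4/2$, and the first condition in (5) holds.

**A candidate certificate.** Put
$$R=N^9/\epsilon,\qquad \sigma_h=\chi_h\prod_{l\le h}\mathbf 1\{\|\phi_l\|_{J_l^{-1}}\le R\},\qquad \mu_h=\mathbb E^\pi[\sigma_h\phi_h].$$
Compute $\hat\mu$ from the batch of $\pi$, and let $y=J^{-1}\hat\mu$. By (1), (9) and Lemma 2(c),
$$\|\hat\mu-\mu\|_{J^{-1}}\le N^{-40},\qquad \|y\|_J\le N^2,\qquad \big\|(\mu_h-G_{hh}^\top y_h)_h\big\|_{J^{-1}}\le2N^{-18}.\tag{10}$$
For a function $f$ on the kept states of layer $k\ge2$, extended by zero, define
$$D_h(f)=\mathbb E^\pi[\sigma_h\mathbf 1\{h^+=k\}f(s_k)]-\mathbb E_{\mathcal D}[(y_h^\top z_h)\mathbf 1\{h^+=k\}f(s_k)],\qquad D(f)=\sum_{h<k}D_h(f).$$
We exhibit a known list of at most $(2d+1)H$ functions, one of which satisfies
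$$|D(f)|\ge N^{-6},\qquad 0\le f(s)\le\min\big\{N^{10}/\epsilon,\ \sqrt d\,\|\phi(s,\pi)\|_{J_k^{-1}}\big\}.\tag{11}$$
Since $y$ is not a certificate, there are two cases.

*Case (i): the second condition in (5) fails.* By Lemma 2(e),
$$\|c(\pi)-G(\pi)^\top y\|_{\bar J^{-1}}\ge N^{-5}-N^{-18}.$$
Block $k$ of this vector equals
$$(\mu_k-G_{kk}^\top y_k)+o_k-D(\phi(\cdot,\pi)),$$
with no $D$ term for $k=1$. Here $o_k$ is the mean of $\phi_k$ over the event that the threshold $R$ is first exceeded at layer $k$. By Markov's inequality, $\|o\|_{\bar J^{-1}}\le b(\pi)/(R\epsilon)\le N^{-7}$.

By (10), the vector of $D$ terms has $\bar J^{-1}$-norm at least $N^{-5}/2$. Hence, for some $k$, the positive or negative part of a coordinate of $\bar J_k^{-1/2}\phi(\cdot,\pi)$ satisfies (11).

*Case (ii): the third condition fails.* Let $\xi_k\in\Xi_k$ attain the maxima in (5). Round $\xi_k$ to a point $\xi_k'$ of a $1$-net, in the $J_k$-norm, inside $\{\xi:\|\xi\|_{J_k}\le\sqrt d\}$. This net has at most $(3\sqrt d)^d$ points and is fixed before the pilot sample. On kept states, set
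$$f_k(s)=\mathbf 1\{\|\phi(s,\pi)\|_{J_k^{-1}}\le R\}\,\big(\phi(s,\pi)^\top\xi_k'-2\|\phi(s,\pi)\|_{J_k^{-1}}\big)_+ .$$
By the definition of $\Xi_k$, this function vanishes at $s_1$ and at all pilot states. By (9) and (10),
$$14\sqrt{v\kappa(\pi)}\le\sum_k\mu_k^\top\xi_k\le12\sqrt{v\kappa(\pi)}+\sum_k\mathbb E^\pi[\sigma_kf_k(s_k)].$$
For some $k\ge2$, the first part of $D(f_k)$, which equals $\mathbb E^\pi[\sigma_kf_k(s_k)]$, is therefore at least $2/H$.

Apply (1) to the pilot sample, uniformly over $\Pi$ and the net. It gives $\mathbb E^{\pi_j}f_k(s_k)\le2N^{-40}$ for every probe. Since $|y_h^\top z_h|\le N^3$, the second part of $D(f_k)$ is at most $N^{-35}$ in absolute value. This proves (11).

**Obtaining the cut.** For every listed $f$ and every $h<k$, run Lemma 3 on $\bar f=\epsilon N^{-10}f$. Choose the initial policy uniformly from $\pi,\pi_1,\dots,\pi_T$. Use $Z=\sigma_h/N^3$ for $\pi$, and $Z=-y_h^\top z_h/N^3$ for a probe. This takes at most $N^2$ batches, and any returned cut is valid.

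Suppose no cut is returned. Take $f$ satisfying (11) and $h$ with $|D_h(f)|\ge N^{-7}$. By (9) and (11), $\mathbb E\bar f(s_k)\le p$. Also,
$$\big|\mathbb E[Z\mathbf 1\{h^+=k\}\bar f(s_k)]\big|=\frac{|D_h(\bar f)|}{(T+1)N^3}\ge\epsilon N^{-21}.$$
Let $w$ be given by Lemma 3. By Lemma 2(d),
$$\|w\|_{J_h}\le2\sqrt\lambda N^4+10\sqrt N(T+1)p\le N^2p .$$
Then (10) gives
$$|\mathbb E[Z\phi_h^\top w]|=\frac{|(\mu_h-G_{hh}^\top y_h)^\top w+\lambda y_h^\top w|}{(T+1)N^3}\le2N^{-19}p+\sqrt\lambda N^3\le\epsilon N^{-23}.$$
The two expectations differ by more than $\epsilon N^{-23}$, contradicting Lemma 3. ∎

### D.5 Proof of Lemma 5

Condition on everything before the main sample. Fix $\pi$ and write $y=y(\pi)$. Each $\Xi_h$ contains the unit $J_h$-ball, so (5) gives $\|y\|_J\le N^2$. By Lemma 2(e), $F(\pi)\le N^5$.

By Assumption 1, block $h$ of $\hat\rho-\hat G(\pi)\theta^\pi$ equals $\hat{\mathbb E}_{\mathcal D}[z_h\eta_h^\pi]-\lambda\theta_h^\pi$. For the restricted policy, we therefore have
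$$\begin{aligned}\hat V(\pi)-V^\pi(s_1)={}&\big(c(\pi)-\hat G(\pi)^\top y\big)^\top(\tilde\theta-\theta^\pi)-\lambda y^\top\theta^\pi\\&+\sum_h\hat{\mathbb E}_{\mathcal D}\big[(y_h^\top z_h)(\eta_h^\pi-\eta_h)\big]+\sum_hy_h^\top J_h\xi_h,\end{aligned}$$
where $\xi_h=J_h^{-1}\hat{\mathbb E}_{\mathcal D}[z_h\eta_h]$ does not depend on $\pi$.

*First term.* Lemma 1 and (2) give
$$\mathbb E_{\mathcal D}|\phi_h^\top(\tilde\theta_h-\theta_h^\pi)|\le2T\gamma+\sqrt{TN^5}\,\epsilon\le2N^3\epsilon .$$
By Lemma 2(d), $\|\tilde\theta-\theta^\pi\|_{\bar J}\le5\sqrt HN^{7/2}\epsilon+2\sqrt{dH}\,\epsilon\le N^4\epsilon$. Use (5), and apply Lemma 2(e) to both samples. The first term is at most $(N^{-5}+2N^{-18})N^4\epsilon\le2\epsilon/N$ in absolute value.

*Second term.* Its absolute value is at most $\sqrt\lambda\,\|y\|_J\sqrt{dH}\le\epsilon/N$.

*Third term.* For each probe and layer, the variable has mean zero and is bounded by $2N^{5/2}$. By Lemma 1, its absolute mean is at most $2(H+1)\gamma N^{5/2}\le N^6\epsilon$. Inequality (1) bounds the whole term by $\epsilon/N$, simultaneously for all $\pi$.

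*Fourth term.* For a fixed $x$, the quantity $x^\top\xi_h$ is a sum of independent centered variables. By Lemma 2(b), their variances sum to at most $\|x\|^2_{J_h^{-1}}/n$. By Lemma 2(a), each is bounded by $N^{5/2}\|x\|_{J_h^{-1}}/n$. Since $n\ge N^7$, Bernstein's inequality gives, for $t\le N$,
$$\mathbb P\Big(|x^\top\xi_h|>3\|x\|_{J_h^{-1}}\sqrt{t/n}\Big)\le2e^{-t}.$$

If $\log A\le d$, apply this to the at most $(Tm+1)A$ vectors in $\mathcal X_h$ and to the columns of $J_h^{1/2}$. Otherwise, apply it to a $1/2$-net of the unit $J_h^{-1}$-sphere, which has at most $5^d$ points. In either case, $t=O(L)$ suffices to obtain
$$\xi_h\in C\sqrt{L/n}\;\Xi_h\quad\text{for all }h$$
with probability at least $1-\delta/(2K)$. By (5), the fourth term is then at most $15C\sqrt{Lv\kappa(\pi)/n}$ in absolute value, for every $\pi$. This is at most $\epsilon\sqrt{\kappa(\pi)}/2$ when $C_1$ is large.

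Adding the four terms and the restriction error $\epsilon/10$ proves the lemma. ∎

## E Proof of Theorem 2

Let
$$H_0=\lfloor H/3\rfloor,\qquad q=\min\{d-2,\lfloor\log_2A\rfloor\},\qquad M=\lfloor(d-2)/q\rfloor,\qquad \alpha=\tfrac1{32}\sqrt{M/(H_0K)} .$$
The assumption on $K$ gives $q\alpha\le1/(8H_0)$. Label the actions by vectors $a\in\{\pm1\}^q$, using every label at least once.

Each layer after the first has $M$ ordinary states and a goal state. Goal states lead to goal states. They pay $1$ in the last $H_0$ layers, and all other rewards are zero. At ordinary state $j$ in a layer $h\in\{2,\dots,H_0+1\}$, action $a$ leads to the goal with probability
$$\frac1{4H_0}+\alpha\,a^\top\sigma_{hj},\qquad \sigma_{hj}\in\{\pm1\}^q .$$
All remaining transitions from ordinary states or from $s_1$ lead to a uniformly random ordinary state.

Give ordinary state $j$ the features $(1,0,e_j\otimes a)$, the goal $(0,1,0)$, and $s_1$ the feature $(1,0,0)$. Pad them with zeros to dimension $d$. Rewards and transitions are linear in these features.

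The total probability of reaching the goal is at most $3/8$. Under any policy, each pair $(h,j)$ above is therefore visited with probability between $1/(2M)$ and $1/M$. At such a visit, each coordinate with $a_i\ne\sigma_{hji}$ adds at least $H_0\alpha$ to $\Delta(s,a)$.

Compare two instances that differ only in $\sigma_{hji}$. By the chain rule, the KL divergence between their laws over $K$ episodes is at most
$$\frac KM\,(2\alpha)^2\cdot16H_0=\frac1{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

For a given episode, let $W^\pm$ be the conditional probability, given the earlier episodes, of visiting $(h,j)$ and playing $a_i=\pm1$. These are the same functions of the history in both instances, and $1/(2M)\le W^++W^-\le1/M$. Hence the probabilities of a mistake on this coordinate in the two instances sum to at least $1/(2M)-1/(4M)=1/(4M)$.

Average over uniformly random signs and sum over episodes and the $H_0Mq$ coordinates. Some instance satisfies
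$$\mathbb E\,\mathcal R_K\ge H_0\alpha\cdot H_0Mq\cdot\frac K{8M}=\frac1{256}\sqrt{H_0^3q^2MK}.$$
Since $qM\ge(d-2)/2\ge d/6$, the theorem follows. ∎
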